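# Only Three Activations Give Unprojected One-Layer WGANs a Benign Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein GAN with a quadratic discriminator is known to learn a one-layer generator $\phi(Az)$ if every step projects the rows of $A$ onto their true norms. We determine when the projection can be dropped. Every local minimum recovers the target, for all targets, if and only if $\phi$ is affine, an error function, or an exponential. For tanh, sigmoid and (leaky) ReLU, spurious local minima persist at every latent dimension. For tanh and sigmoid, we give targets on which gradient descent-ascent from a small random initialization fails with high probability.

## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) and their Wasserstein variant, WGANs (Arjovsky et al., 2017), train a generator by playing it against a discriminator. The game is nonconvex, and global guarantees are available for only a few architectures.

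Feizi et al. (2017) analyzed linear generators. Lei, Lee, Dimakis and Daskalakis (2020) gave a guarantee for nonlinear generators $z\mapsto\phi(Az)$, including tanh, sigmoid and leaky ReLU. Their method has two stages. A coordinatewise discriminator first learns the row norms of $A$. A quadratic discriminator then learns the correlations, while each iterate is projected onto the set of matrices with the correct row norms. Their landscape theorem concerns this constrained problem.

Ordinary GAN training has no such projection. It also appears redundant: for all these activations, the second moments seen by the quadratic discriminator already determine the row norms. This leads us to ask:

<p align="center"><i>For which activations can a WGAN learn a one-layer generator without being told its row norms?</i></p>

The answer is a list of three families. It contains the error function but not tanh, although after rescaling the input these two functions differ by less than $0.02$ everywhere (Camilli, 1994).

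**Our contributions.** Let $d$ be the output dimension.

1. Among all continuous activations of at most exponential growth, we classify those whose unconstrained landscape is benign (Theorem 1). For these, gradient flow succeeds from almost every initialization (Theorem 2).
2. For every other activation that second moments can identify, we construct local minima in which a constant fraction of the marginals are wrong. They survive arbitrary overparameterization (Theorem 3).
3. For tanh and sigmoid, we give targets with unit rows on which training from a small Gaussian initialization is trapped with high probability (Theorem 4). The theorem of Lei et al. covers these same targets once the projection is restored.
4. For these activations, a coordinatewise discriminator removes all spurious minima if it receives weight of order $d$, and smaller orders do not suffice (Theorems 3 and 5).

## 2 Related Work

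### 2.1 Optimization viewpoint

The closest work is Lei et al. (2020). We use their game, and our positive results use their observation that an entrywise increasing link preserves the absence of spurious stationary points. The passage from $A$ to $AA^\top$ is the standard one of Journée et al. (2010).

Later guarantees change the game. Kontonis et al. (2020) learn one-layer generators with nearly optimal sample complexity. Their discriminator applies $\phi^{-1}$, and their iterates are projected onto a neighborhood of a warm start. No et al. (2021) rule out spurious stationary points for infinitely wide two-layer generators. Neither result describes the unconstrained quadratic game.

Bad basins in GANs have been found for generators modeled as finite point sets (Sun et al., 2020; Becker et al., 2022). Our minima have a different cause, and we characterize exactly when they occur. Our analysis of small initialization follows the limiting-trajectory idea of Li, Luo and Lyu (2021). We need a version with a repeated top eigenvalue, which we prove.

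### 2.2 Statistical viewpoint

Wu et al. (2019) learn one-layer ReLU generators by a specialized estimator. Our negative results concern the population loss, so they describe an obstacle to local search that more data does not remove.

The three exceptional activations are familiar in statistics. The identity, probit and log links keep their form when a Gaussian random effect is integrated out, while the logit link does so only approximately (Zeger et al., 1988). The arcsine formula for the error function is due to Williams (1997). Given these facts, our positive result is short. The main work is the converse, which must exclude every other way for the landscape to be benign.

## 3 Preliminaries

**Notation.** The generator is $\phi(Az)$, with $A\in\mathbb R^{d\times k}$ and $z\sim\mathcal N(0,I_k)$. The target has the same form with $A^*\in\mathbb R^{d\times k_0}$. Their rows are $a_i$ and $a_i^*$, and we write $Z=AA^\top$ and $Z^*=A^*A^{*\top}$. The following assumption holds throughout.

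**Assumption 1.** The activation $\phi$ is continuous, and $|\phi(x)|\le Ce^{C|x|}$ for some $C$.

Define $K$, $\kappa$ and $v$ by
$$K(a,b)=\mathbb E[\phi(a^\top z)\phi(b^\top z)]=\kappa(\|a\|^2,\|b\|^2,a^\top b),\qquad v(p)=\kappa(p,p,p).$$
The discriminator is $x^\top Vx$, with regularizer $\frac12\|V\|_F^2$. Maximizing over $V$ leaves the loss
$$g(A)=\frac12\sum_{i,j}R_{ij}^2,\qquad R_{ij}=K(a_i,a_j)-K(a_i^*,a_j^*).$$
One ascent step of size 1 finds the optimal $V$. Alternating gradient descent-ascent with this step is therefore gradient descent on $g$. A *second-order stationary point* (SOSP) has zero gradient and positive semidefinite Hessian.

We also allow an extra penalty on the marginals:
$$g_\lambda(A)=g(A)+\lambda\sum_i\psi(\|a_i\|^2,\|a_i^*\|^2).$$
Here $\lambda\ge0$, and $\psi\ge0$ is continuous with $\psi(p,p)=0$. Such a term arises by adding $\sum_i w_if(x_i)$ to the discriminator, with regularizer $\|w\|^2/(2\lambda)$. Playing both discriminators of Lei et al. at once is an instance with $\lambda=1$.

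**Definition 1.** An activation is *exceptional* if it is one of
$$c_0+c_1x,\qquad c_0+c_1\operatorname{erf}(\beta x),\qquad c_1e^{\beta x}\qquad(c_1,\beta\ne0).$$

**Definition 2.** An activation is *identifiable* if $v$ is injective on $[0,\infty)$ and $\kappa(p,q,\cdot)$ is injective on $[-\sqrt{pq},\sqrt{pq}]$ for all $p,q>0$.

Identifiability says exactly that $g(A)=0$ always implies $Z=Z^*$.

**Remark 1.** A nonconstant nondecreasing $\phi$ is identifiable if it vanishes at zero or is odd plus a constant. Indeed, $v$ is then strictly increasing. By Plackett's identity, $\partial_t\kappa$ is the integral of the bivariate Gaussian density against $d\phi\otimes d\phi$, which is positive. This covers tanh, sigmoid, ReLU and leaky ReLU.

### 3.1 Motivation and Discussion

Our main theorem is the following.

**Theorem 1.** *The following are equivalent.*

1. *For every $d$, every target and every $k\ge d$, all local minimizers of $g$ satisfy $AA^\top=Z^*$.*
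2. *The activation is exceptional.*

To see why identifiability is not enough, consider one row. Its norm is measured directly by one diagonal entry of $R$, while the row also appears in $d-1$ off-diagonal pairs. Suppose that a vector of the wrong norm, a *decoy*, matches all the off-diagonal moments. Suppose also that no vector of some intermediate norm matches them. Correcting the row then gains a constant, but can cost order $d$ on the way. We will show that this situation can be arranged for every identifiable activation outside the three families.

## 4 Warm-up: Three Activations That Need No Projection

We begin with a standard fact about square factorizations.

**Lemma 1.** *Let $k\ge d$, and let $A$ be an SOSP of a $C^2$ function $A\mapsto\tilde g(AA^\top)$. Suppose that $\tilde g$ is differentiable at $Z=AA^\top$ relative to the positive semidefinite cone, with symmetric gradient $S$. Then $\langle S,Z-Z'\rangle\le0$ for every $Z'\succeq0$.*

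For an exceptional activation, a change of variables absorbs the row norms. Each second moment becomes an increasing function of a linear form in a Gram matrix. Lemma 1 then gives:

**Theorem 2.** *Let $\phi$ be exceptional and $k\ge d$. For every target, all SOSPs of $g$ satisfy $AA^\top=Z^*$. Gradient flow on $g$ converges to such a point from Lebesgue-almost every initialization.*

Proofs are given in the appendices.

## 5 Spurious Local Minima for Every Other Activation

### 5.1 Barriers from Linear Dependence

Our targets have many copies of a few linearly dependent rows, called *anchors*. The other rows are called *probes*. The inner products of any vector with the anchors must satisfy the same linear relation as the anchors themselves. This can forbid certain norms.

**Lemma 2.** *Let $\phi$ be identifiable, and let $u_1,\dots,u_n$ be nonzero vectors with $\sum_lc_lu_l=0$. Suppose that a vector $b$ and numbers $p>0$, $t_1,\dots,t_n$ satisfy*
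$$\kappa(p,\|u_l\|^2,t_l)=K(b,u_l)\ \text{ for all } l,\qquad \sum_lc_lt_l\ne0.$$
*There is $c_*>0$, depending only on these data, with the following property. If $A^*$ contains $N$ copies of each $u_l$ and a further row $a_i^*=b$, then for every $k$,*
$$\|a_i\|^2=p\quad\Longrightarrow\quad g(A)\ge c_*N.$$

### 5.2 Rigidity of the Level Curves

Let $\xi\sim\mathcal N(0,1)$, let $\mathrm{He}_n$ be the monic Hermite polynomials, and put
$$m_n(p)=p^{-n/2}\,\mathbb E[\phi(\sqrt p\,\xi)\mathrm{He}_n(\xi)].$$
For smooth $\phi$ with bounded derivatives, this equals $\mathbb E\phi^{(n)}(\sqrt p\,\xi)$. The heat equation and Mehler's formula give
$$m_n'=\tfrac12m_{n+2},\qquad \kappa(p,q,t)=\sum_{n\ge0}\frac{t^n}{n!}m_n(p)m_n(q).\tag{1}$$
The functions $m_n$ are real-analytic for $p>0$. The function $\kappa$ is real-analytic for $p,q>0$, $t^2<pq$, and continuous up to the boundary.

If $\phi$ is identifiable then $m_1\not\equiv0$, since otherwise $\kappa$ would be even in $t$. After rescaling the input of $\phi$, we may assume $m_1(1)\ne0$. The implicit function theorem at $(1,1,0)$ gives open intervals $I\ni1$, $J\ni m_0(1)^2$ and an analytic function $T$ with
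$$\kappa(p,q,T(p,q,y))=y\qquad(p,q\in I,\ y\in J).$$
We shrink the intervals so that $I\subset(\frac12,2)$, $|T|<\frac14$, and $m_1\ne0$ on $I$.

The level curve $T(\cdot,q,y)$ records how an inner product must vary with a row's squared norm to keep one moment fixed. Define a space of functions on $I$ by
$$\mathcal V=\operatorname{span}\{T(\cdot,q,y):q\in I,\ y\in J\}.$$

**Lemma 3.** *If $\phi$ is identifiable and $\dim\mathcal V\le2$, then $\phi$ is exceptional.*

When $\dim\mathcal V\ge3$, a nonzero combination of three level curves vanishes at any two prescribed points. One zero supplies the target and the other supplies the decoy. Lemma 2 separates them.

**Theorem 3.** *Let $\phi$ be identifiable and not exceptional. There are $c,C>0$, depending only on $\phi$ and $\psi$, such that the following holds for all $\lambda\ge0$ and all integers $r\ge1$ and $d\ge C(1+\lambda)r$.*

*There is a target with $k_0=r+3$ and row norms in $[c,C]$ such that, for every $k\ge k_0$, the loss $g_\lambda$ has a local minimizer $A$ with these properties:*

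1. *At least $r$ rows satisfy $\big|\|a_i\|-\|a_i^*\|\big|\ge c$, and $g(A)\ge cr$.*
2. *Every continuous path from $A$ to a global minimizer reaches loss at least $g_\lambda(A)+cd$.*

With $r=1$, four latent dimensions in the target already suffice. With $\lambda\le1$ and $r$ proportional to $d$, a constant fraction of the marginals are wrong.

Theorems 2 and 3 prove Theorem 1, because a nonidentifiable activation has an incorrect global minimizer already for some $d\le2$.

## 6 Failure from Random Initialization

Training might avoid spurious minima even when they exist. We next show that it need not, for the following activations.

**Assumption 2.** The activation is smooth and odd plus a constant, and $\phi'>0$. The function $\phi$ and each of its derivatives are bounded.

**Theorem 4.** *Let $\phi$ satisfy Assumption 2 and not be exceptional. Let $q>0$ lie outside a countable set depending on $\phi$; this set is empty for tanh and sigmoid. For every $\epsilon>0$ there are $c,C>0$ such that the following holds.*

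*For each $d=5N+120$ with $N\ge C$, there is a target with $k_0=5$ and $\|a_i^*\|^2=q$ for all $i$, with the following property. For every $k\ge5$ there is $\alpha_0>0$ such that, with probability at least $1-Ce^{-ck}$ over a standard Gaussian $\Omega\in\mathbb R^{d\times k}$, gradient flow on $g$ from $\alpha\Omega$ satisfies*
$$\limsup_{t\to\infty}\|a_i(t)\|\le\epsilon\qquad\text{for the last 120 rows and all }0<\alpha<\alpha_0.$$
*From each such initial point, the same holds for alternating gradient descent-ascent with any sufficiently small generator step size.*

Thus some outputs of the trained generator remain almost constant, although all coordinates of the data have the same marginal distribution. The proof has four steps.

1. We take the anchors to be the vertices of a regular simplex, and construct probes with very short decoys.
2. As $\alpha\to0$, the trajectory approaches one that lies in the top eigenspace of the data covariance at the outset and has rank at most four throughout.
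3. This limiting trajectory learns the anchors and moves each probe near its decoy. Its loss drops to $O(1)$.
4. Lemma 2 then places a barrier of order $d$ between each probe and its correct norm.

## 7 Weighting the Marginals

Theorem 3 shows that a penalty on the marginals cannot remove the spurious minima when $\lambda=o(d)$. This order is sharp.

**Theorem 5.** *Let $\phi$ satisfy Assumption 2, and take $\psi(p,p^*)=\frac12(v(p)-v(p^*))^2$. For every $P>0$ there is $C=C(\phi,P)$ with the following property. If $\max_i\|a_i^*\|^2\le P$, $k\ge d$ and $\lambda\ge Cd$, then every SOSP of $g_\lambda$ satisfies $AA^\top=Z^*$.*

This loss uses the original quadratic discriminator, with the regularization of its diagonal entries divided by $1+\lambda$. It requires only an upper bound on the row norms.

## 8 Conclusion

Without projection, the one-layer WGAN has a benign landscape for all targets exactly when the activation is affine, an error function, or an exponential. For tanh and sigmoid, the projection decides whether training succeeds on some realizable targets. Weighting the marginals by order $d$ restores a benign landscape.

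Our examples are worst-case, and their constants come from compactness arguments and may be large. Theorem 4 concerns exact gradients, and its initialization scale depends on $d$ and $k$. We do not estimate how long gradient noise would take to cross the barriers.

## A Omitted Proofs for the Exceptional Activations

**Proof of Lemma 1.** Stationarity gives $SA=0$. If $A$ has rank $d$, then $S=0$. Otherwise there is a unit vector $w$ with $Aw=0$. For any $b$, the matrix $A+sbw^\top$ has Gram matrix $Z+s^2bb^\top$, so the second-order condition gives $b^\top Sb\ge0$. In both cases $S\succeq0$ and $SZ=0$, which proves the claim. ∎

**Proof of Theorem 2.** In each case $K(a_i,a_j)=F(W_{ij})$ with $F'>0$, as follows.

| Activation | $F(w)$ | $W_{ij}$ |
|---|---|---|
| $c_0+c_1x$ | $c_0^2+c_1^2w$ | $Z_{ij}$ |
| $c_1e^{\beta x}$ | $c_1^2e^{\beta^2w}$ | $Z_{ij}+(Z_{ii}+Z_{jj})/2$ |
| $c_0+c_1\operatorname{erf}(\beta x)$ | $c_0^2+\frac2\pi c_1^2\arcsin w$ | $b_i^\top b_j$ |

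In the last line, $b_i=\sqrt2\beta a_i/\sqrt{1+2\beta^2\|a_i\|^2}$. This is a diffeomorphism onto the open unit ball, so it preserves SOSPs.

In all three cases $W$ is an injective linear function of a Gram matrix that determines $Z$. At an SOSP, Lemma 1 gives
$$\sum_{i,j}\big(F(W_{ij})-F(W^*_{ij})\big)F'(W_{ij})(W_{ij}-W_{ij}^*)\le0.$$
Each term is positive unless $W_{ij}=W_{ij}^*$. Hence $Z=Z^*$.

Trajectories of gradient flow are bounded. In the first two cases, $g$ is coercive. In the third, $a_i^\top\nabla_{a_i}g$ is a positive multiple of
$$\sum_j\big(F(W_{ij})-F(W^*_{ij})\big)F'(W_{ij})W_{ij}.$$
Terms with $|W_{ij}|\ge\max_{l,l'}|W^*_{ll'}|$ are nonnegative, and the others are bounded. The term $j=i$ tends to $+\infty$ with $\|a_i\|$. Thus every sufficiently long row shrinks.

A bounded gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map with everywhere nonsingular differential, the points converging to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Applying this to the time-one map shows that the limit is an SOSP for almost every initialization. ∎

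## B Omitted Proofs for Spurious Local Minima

### B.1 Proof of Lemma 2

Let $c_*$ be the infimum of
$$\frac12\sum_{l,l'}\big(K(w_l,w_{l'})-K(u_l,u_{l'})\big)^2+\sum_l\big(K(a,w_l)-K(b,u_l)\big)^2\tag{2}$$
over all vectors $a,w_1,\dots,w_n$ with $\|a\|^2=p$. Only their Gram matrix matters, so we may take them in $\mathbb R^{n+1}$.

Suppose that (2) tends to zero along a sequence. Since $v$ is continuous and strictly monotone, $\|w_l\|\to\|u_l\|$. A subsequence therefore converges to a zero of (2). By identifiability, the limiting $w_l$ have the same Gram matrix as the $u_l$, and $a^\top w_l=t_l$. Then $\sum c_lw_l=0$, so $\sum c_lt_l=0$, a contradiction. Hence $c_*>0$.

Split the anchor indices into $N$ disjoint groups, each containing one copy of every $u_l$. Each group, together with row $i$, contributes an expression (2) to $g$. These contributions use disjoint entries of $R$. ∎

### B.2 Proof of Lemma 3

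A finite-dimensional space of functions is closed under pointwise limits. Therefore $\mathcal V$ also contains all $y$-derivatives of the level curves.

**Case 1: $m_0$ is constant.** By (1), $m_n=0$ for even $n\ge2$. Put
$$\zeta_n=m_n/m_1^n,\qquad f_n=\zeta_n(p)\zeta_n(q),\qquad \tau=m_1(p)m_1(q)t.$$
Then $y:=\kappa-m_0^2=\sum_{n\text{ odd}}f_n\tau^n/n!$, with $f_1=1$. Inverting the series gives
$$\tau=y-f_3\frac{y^3}{3!}+(10f_3^2-f_5)\frac{y^5}{5!}-(280f_3^3-56f_3f_5+f_7)\frac{y^7}{7!}+\cdots.\tag{3}$$
For each $q$, every coefficient in (3), viewed as a function of $p$, belongs to $m_1\mathcal V$. Write
$$\chi_q=10\zeta_3(q)^2\zeta_3^2-\zeta_5(q)\zeta_5.$$

**Claim 1.** *If $\zeta_3$ is nonconstant and $\chi_q\in\operatorname{span}\{1,\zeta_3\}$ for uncountably many $q$, then $m_1m_5=\nu m_3^2$ for a constant $\nu$ with $\nu^2=10$.*

*Proof.* The powers of a nonconstant continuous function on an interval are linearly independent. Choose a linear functional $\Lambda$ with $\Lambda(1)=\Lambda(\zeta_3)=0$ and $\Lambda(\zeta_3^2)=1$. Then $10\zeta_3(q)^2=\Lambda(\zeta_5)\zeta_5(q)$ for uncountably many $q$, hence for all $q$ by analyticity. Applying $\Lambda$ to this identity gives $\Lambda(\zeta_5)^2=10$. Thus $\zeta_5=\nu\zeta_3^2$ with $\nu^2=10$. ∎

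Suppose that $\zeta_3$ is nonconstant. Then $m_1\mathcal V=\operatorname{span}\{1,\zeta_3\}$, so Claim 1 applies. Differentiating its conclusion using (1) gives $m_1m_7=(2\nu-1)m_3m_5$. Consequently $f_5=10f_3^2$ and $f_7=10(2\nu-1)^2f_3^3$, and
$$280f_3^3-56f_3f_5+f_7=(130-40\nu)f_3^3.$$
The factor is nonzero because $\nu$ is irrational. This puts $\zeta_3^3$ in $\operatorname{span}\{1,\zeta_3\}$, a contradiction.

So $\zeta_3=-(m_1^{-2})'$ is constant. By analyticity, there are constants $a,b$ with $m_1(p)^2(a+bp)=1$ for all $p>0$. Necessarily $a,b\ge0$. Continuity of $\phi$ gives $\sqrt p\,m_1(p)\to0$ as $p\to0$, so $a>0$.

The functions $m_0,m_1$ now agree with those of an affine activation if $b=0$. If $b>0$, they agree with those of some $c_0+c_1\operatorname{erf}(\beta x)$ with $2\beta^2=b/a$. By (1) and completeness of the Hermite polynomials, $m_0$ and $m_1$ determine $\phi$.

**Case 2: $m_0$ is nonconstant.** Enlarge $\mathcal V$, if necessary, to a two-dimensional space of analytic functions. Work on a small interval near 1 where its Wronskian, $m_0$ and $m_2$ are all nonzero. There every member of $\mathcal V$ solves a common equation $T''=a(p)T'+b(p)T$.

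*Step 1: two invariants.* Level curves also solve $T'=F(p,q,T)$, where $F=-\partial_p\kappa/\partial_t\kappa$. They pass through every point near $(1,1,0)$, so
$$\partial_pF+F\,\partial_tF=a(p)F+b(p)t.$$
Expanding $F=F_0+F_1t+F_2t^2+\cdots$ gives
$$\partial_pF_0+F_0F_1=aF_0,\qquad \partial_pF_1+F_1^2+2F_0F_2=aF_1+b.\tag{4}$$
Put $\rho_n=m_n/m_1$. We write $\rho_n$ for its value at $p$ and $\bar\rho_n$ for its value at $q$. By (1),
$$-2F=\frac{\rho_2\bar\rho_0+\rho_3t+\frac12\rho_4\bar\rho_2t^2+\cdots}{1+\rho_2\bar\rho_2t+\frac12\rho_3\bar\rho_3t^2+\cdots}.$$
Hence
$$-2F_0=\rho_2\bar\rho_0,\qquad -2F_1=\rho_3-\rho_2^2\,\bar\rho_0\bar\rho_2,$$
$$4F_0F_2=\rho_2\,\bar\rho_0\bar\rho_2\left(\tfrac12\rho_4+2F_1\rho_2\right)-\tfrac12\rho_2^2\rho_3\,\bar\rho_0^2\bar\rho_3.$$

The first equation in (4) shows that $F_1$ does not depend on $q$. Thus $\rho_0\rho_2$ is a nonzero constant $\gamma$. The second equation shows that $F_0F_2$ does not depend on $q$. Thus $\rho_0^2\rho_3$ is constant too; this is trivially so if $\rho_3\equiv0$. Call this constant $\gamma+\delta$.

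*Step 2: self-similarity.* Let $\gamma_n=m_nm_0^{n-1}/m_1^n$, so $\gamma_0=\gamma_1=1$. If $\gamma_n$ is constant, differentiating $m_n=\gamma_nm_1^nm_0^{1-n}$ gives
$$\gamma_{n+2}=(\gamma+n\delta)\gamma_n.\tag{5}$$
All $\gamma_n$ are therefore constant. With $\Gamma(x)=\sum_n\gamma_n^2x^n/n!$, equations (1) and (5) become
$$\kappa(p,q,t)=m_0(p)m_0(q)\,\Gamma\!\left(\frac{t}{\rho_0(p)\rho_0(q)}\right),$$
$$(1-\delta^2x^2)\Gamma''=\gamma^2\Gamma+(2\gamma\delta+\delta^2)x\Gamma'.$$
Define $H$ near zero by $\Gamma(H(x))=e^x$, so $H(0)=0$ and $H'(0)=1$. At the point $H(x)$ we have $\Gamma'=e^x/H'$ and $\Gamma''=e^x(H'-H'')/H'^3$. Substitution yields
$$H'-H''=H'(\gamma H'+\delta H)^2+\delta^2H(H'^2-HH'').\tag{6}$$

*Step 3: a linear equation for $H$.* Fix $p_0$ in our interval and put $\ell(p)=\log(m_0(p)/m_0(p_0))$. This is a local coordinate, since $m_2\ne0$. For small $x$ and $p$ near $p_0$,
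$$T\big(p,p_0,m_0(p_0)^2e^x\big)=\rho_0(p)\rho_0(p_0)H(x-\ell(p)).$$
Differentiating in $x$ shows that $H,H',H''$ are linearly dependent. The initial values show that $H,H'$ are independent. Hence
$$H''=(s_1+s_2)H'-s_1s_2H$$
for complex numbers with $|s_1|\ge|s_2|$.

*Step 4: comparing exponents.* Suppose $s_1\ne s_2$, so $s_1\ne0$. With $E_j=e^{s_jx}$, we have
$$H=\frac{E_1-E_2}{s_1-s_2},\qquad H'^2-HH''=E_1E_2.$$
The left side of (6) involves only the exponents $s_1,s_2$. The right side involves the four distinct exponents $3s_1$, $2s_1+s_2$, $s_1+2s_2$, $3s_2$.

Since $3s_1\notin\{s_1,s_2\}$, the coefficient $s_1(\gamma s_1+\delta)^2/(s_1-s_2)^3$ of $E_1^3$ vanishes. So $\delta=-\gamma s_1$, and the right side of (6) equals
$$\frac{\gamma^2}{s_1-s_2}\Big(s_1^2E_1^2E_2+(s_1-s_1^2)E_1E_2^2-s_2E_2^3\Big).$$
The first term forces $2s_1+s_2\in\{s_1,s_2\}$, that is, $s_2=-s_1$. The last term is then nonzero and has exponent $-3s_1\notin\{s_1,s_2\}$, a contradiction.

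Thus $s_1=s_2$ and $H=xe^{s_1x}$. The two sides of (6) are polynomials times $e^{s_1x}$ and $e^{3s_1x}$ respectively, and the right side equals $\gamma^2\ne0$ at zero. Hence $s_1=0$. Now (6) reads $1=(\gamma+\delta x)^2+\delta^2x$, so $\delta=0$ and $\gamma=\pm1$.

Finally, $m_n(p_0)=m_0(p_0)\gamma_n\beta^n$ with $\beta=m_1(p_0)/m_0(p_0)$. If $\gamma=1$, these are the coefficients of a multiple of $e^{\beta x}$. If $\gamma=-1$, they are those of a multiple of $\cos\beta x+\sin\beta x$. The latter has constant $v$ and is not identifiable. ∎

### B.3 Proof of Theorem 3

**The target and the decoy.** By Lemma 3, there are three linearly independent level curves $T_l=T(\cdot,q_l,y_l)$. By (1), $\partial_t\kappa(1,1,\frac12)>0$. We can therefore choose $p_1\in I\setminus\{1\}$ near 1 and $\tau\in(\frac14,p_1)$ such that
$$\kappa(p_1,p_1,\tau)=\kappa(1,1,\tfrac12).$$

Choose $(c_1,c_2,c_3)\ne0$ so that $h=\sum_lc_lT_l$ vanishes at both $1$ and $p_1$. Since $h$ is analytic and nonzero, there are $p_-<p_1<p_+$ in $I$ with $1\notin[p_-,p_+]$ and $h(p_\pm)\ne0$.

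Define six anchors by
$$u_l^\pm=\sqrt2\,T_l(1)\,e_1+\frac{T_l(p_1)}{\sqrt\tau}\,e_2\pm w_le_3,$$
where $w_l>0$ is chosen so that $\|u_l^\pm\|^2=q_l$. This is possible because the first two coordinates have squared norm less than $\frac38<q_l$. Our choice of $h$ gives
$$\sum_lc_l(u_l^++u_l^-)=0.$$
For $1\le j\le r$, define the probes and their decoys by
$$b_j=\frac{e_1+e_{3+j}}{\sqrt2},\qquad \bar a_j=\sqrt\tau\,e_2+\sqrt{p_1-\tau}\,e_{3+j}.$$
The target consists of the $r$ probes and $d-r$ anchor rows, with at least $N=\lfloor(d-r)/6\rfloor$ copies of each anchor.

Let $\bar A$ be obtained by replacing every probe by its decoy, and padding with zero columns. By construction,
$$K(\bar a_j,u_l^\pm)=y_l=K(b_j,u_l^\pm),\qquad K(\bar a_j,\bar a_{j'})=K(b_j,b_{j'})\quad(j\ne j').$$
Only $r$ diagonal residuals remain. Thus $g_\lambda(\bar A)\le C_0(1+\lambda)r$ for a constant $C_0$.

**The barrier.** Let $\mathcal S$ be the set of matrices whose probe rows all have squared norm in $[p_-,p_+]$. Lemma 2 gives a constant $c_*>0$ such that $g_\lambda\ge c_*N$ on the boundary of $\mathcal S$.

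Since $v$ is strictly monotone and $q_l<2$, there is also $c'>0$ such that any anchor row with $\|a_i\|^2\ge3$ has $\frac12R_{ii}^2\ge c'$. Choose the constant $C$ in the theorem so large that $N\ge d/12$ and
$$g_\lambda(\bar A)<\min\{c_*N/2,\ c'N/6\}.\tag{7}$$

**Existence of a minimizer.** The loss need not be coercive, so we use a cloning argument in the style of Zykov symmetrization. Take $A\in\mathcal S$ with $g_\lambda(A)\le g_\lambda(\bar A)$. The terms involving row $i$ sum to
$$L_i=\tfrac12R_{ii}^2+\sum_{j\ne i}R_{ij}^2+\lambda\psi(\|a_i\|^2,\|a_i^*\|^2),$$
and $\sum_iL_i\le2g_\lambda(A)$.

Suppose an anchor row $i$ has $\|a_i\|^2\ge3$. By (7), some index $i'$ with the same target row has $L_{i'}<c'/3$. In particular, $\|a_{i'}\|^2<3$. Overwriting $a_i$ by $a_{i'}$ replaces $L_i\ge c'$ by at most $3L_{i'}<c'$, and so lowers the loss.

Repeating this shows that the infimum over $\mathcal S$ equals the infimum over a compact subset. It is therefore attained. By (7), a minimizer lies in the interior of $\mathcal S$, so it is a local minimizer of $g_\lambda$.

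Property 1 follows from $1\notin[p_-,p_+]$. Every global minimizer has probe rows of norm 1, so any path to one crosses the boundary of $\mathcal S$. There the loss is higher by at least $c_*N/2$, which gives property 2. ∎

## C Omitted Proofs for Random Initialization

Adding a constant to an odd activation does not change $R$, so we assume that $\phi$ is odd. The function $K$ is smooth, and each of its derivatives is bounded. The functions $m_n$ and $\zeta_n$ are smooth on $[0,\infty)$, and $m_1>0$.

### C.1 Regular Variances

Call $q>0$ *regular* if
$$\zeta_3(q)\notin\{0,\zeta_3(0)\}\qquad\text{and}\qquad\chi_q\notin\operatorname{span}\{1,\zeta_3\}.$$

**Lemma 4.** *If $\phi$ satisfies Assumption 2 and is not exceptional, all but countably many $q$ are regular. For tanh and sigmoid, every $q>0$ is regular.*

*Proof.* By the end of Case 1 in Appendix B.2, $\zeta_3$ is nonconstant. The first condition therefore excludes only countably many $q$.

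If the second fails for uncountably many $q$, Claim 1 gives $m_1m_1''=\nu(m_1')^2$ with $\nu^2=10$. Then $m_1^{1-\nu}$ is affine in $p$. On the other hand, $\sqrt p\,m_1(p)\to(2\pi)^{-1/2}\int\phi'\in(0,\infty)$ as $p\to\infty$. This forces $\nu\in\{1,3\}$, a contradiction.

For tanh, the product formula for $\cosh$ gives $\operatorname{sech}^2x=\mathbb Ee^{-\Theta x^2/2}$, where $\Theta>0$ is a nondegenerate sum of independent gamma variables. Hence
$$m_1=\mathbb E(1+p\Theta)^{-1/2},\quad m_3=-\mathbb E\,\Theta(1+p\Theta)^{-3/2},\quad m_5=3\,\mathbb E\,\Theta^2(1+p\Theta)^{-5/2}.$$
Thus $\zeta_3<0$, and Cauchy–Schwarz gives $2\zeta_3'=(m_1m_5-3m_3^2)/m_1^4>0$. This proves the first condition.

The odd derivatives of tanh at zero, through order eleven, are $1,-2,16,-272,7936,-353792$. By (1),
$$\zeta_3=-2+2p-10p^2+\tfrac{172}3p^3+O(p^4),\qquad \zeta_5=16-56p+392p^2-\tfrac{9112}3p^3+O(p^4).$$
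With $u=\zeta_3+2$, this says $\zeta_5=16-28u+28u^2-39u^3+O(u^4)$. So $1,\zeta_3,\zeta_3^2,\zeta_5$ are linearly independent, which proves the second condition. The sigmoid case follows by rescaling the input and output. ∎

### C.2 The Target

Fix a regular $q$. Let $u_1,\dots,u_5\in\mathbb R^4\subset\mathbb R^5$ be the vertices of a regular simplex, with $\|u_l\|^2=q$ and $\sum_lu_l=0$. Any five numbers with sum zero are the inner products of a unique vector of $\mathbb R^4$ with the $u_l$.

For $p>0$ and small $y$, let $T(p,y)$ solve $\kappa(p,q,T)=y$.

**Lemma 5.** *There is $p'\in(0,\epsilon^2)$ for which arbitrarily short vectors $\bar a\in\mathbb R^4$ have the following property. With $y_l=K(\bar a,u_l)$ and $h(p)=\sum_lT(p,y_l)$, we have $h(q)=0$ and $h(p')\ne0$.*

*Proof.* Put $D_3=\zeta_3-\zeta_3(0)$ and $D_5=\chi_q-\chi_q(0)$. By regularity, these functions are independent and $D_3(q)\ne0$. By analyticity, we can choose $p'\in(0,\epsilon^2)$ with
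$$D:=D_5(p')-D_3(p')D_5(q)/D_3(q)\ne0.$$

For $|s|\le1$, let $\theta(s)=(1+s,\,5-s,\,-7,\,-8,\,9)$. Then
$$\sum_l\theta_l(s)=0,\qquad\sum_l\theta_l(s)^3=18s(s-4),\qquad\sum_l\theta_l(0)^5=12600.$$
Define $\bar a$ by $\bar a^\top u_l=\sigma\theta_l(s)$, and let $\sigma\downarrow0$. Uniformly in $s$, we have $y_l=(m_1(0)m_1(q)+o(1))\sigma\theta_l(s)$.

The derivative $\partial_t^7\kappa$ is bounded by $\|\phi^{(7)}\|_\infty^2$. Hence (3), truncated after degree five, has remainder $O(|t|^7)$ uniformly for bounded $p$. Apply it at $p\in\{q,p'\}$ and at $\|\bar a\|^2$, subtract, and sum over $l$. Since $\sum_l\bar a^\top u_l=0$, we obtain
$$m_1(p)m_1(q)h(p)=-\frac{\zeta_3(q)}6\big(D_3(p)+o(1)\big)\sum_ly_l^3+\frac{D_5(p)+o(1)}{120}\sum_ly_l^5+O(\sigma^7).\tag{8}$$

Thus $\sigma^{-3}h(q)$ converges uniformly to a nonzero multiple of $s(s-4)$. By the intermediate value theorem, $h(q)=0$ at some $s=s_\sigma\to0$. Use (8) at $p=q$ to eliminate $\sum_ly_l^3$ from (8) at $p=p'$. This gives
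$$m_1(p')m_1(q)h(p')=\frac{D+o(1)}{120}\sum_ly_l^5,$$
which is nonzero for small $\sigma$. ∎

Since $h(q)=0$, there is a short vector $b\in\mathbb R^4$ with $b^\top u_l=T(q,y_l)$ for all $l$. The symmetric group $S_5$ acts orthogonally on $\mathbb R^4$ by permuting the $u_l$. Our target has $N$ copies of each $u_l$, followed by the 120 probes
$$b_\pi=\pi b+\sqrt{q-\|b\|^2}\,e_5\qquad(\pi\in S_5).$$
By construction, $K(b_\pi,u_l)=K(\pi\bar a,u_l)$.

Lemma 2 gives $c_*>0$, independent of $N$ and $k$, such that $g\ge c_*N$ whenever a probe row has squared norm $p'$. Therefore no continuous path along which $g$ stays below $c_*N$ can leave the open set
$$\mathcal T=\{A:\ g(A)<c_*N,\ \ \|a_\pi\|^2<p'\text{ for all }\pi\}.$$
It remains to show that training enters $\mathcal T$.

### C.3 Leaving the Origin

Part (b) of the next lemma extends the limiting-trajectory theorem of Li, Luo and Lyu (2021), in the symmetric case, to a repeated top eigenvalue.

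**Lemma 6.** *Let $F$ be a globally Lipschitz $C^1$ vector field with flow $\Phi_t$. Suppose $F(0)=0$, $DF(0)=L$, and $\|DF(x)-L\|\le C_0\|x\|$.*

*(a) Suppose $\mu>0$, $\|e^{tL}\|\le e^{3\mu t/2}$ and $\|e^{tL}x\|\le e^{\mu t}\|x\|$ for all $t\ge0$. With $C_1=4C_0/\mu$,*
$$\|\Phi_t(x)-e^{tL}x\|\le C_1(e^{\mu t}\|x\|)^2\qquad\text{whenever } e^{\mu t}\|x\|\le1/(2C_1).$$

*(b) Suppose $L$ is positive semidefinite, with top eigenvalue $\mu>0$ and eigenprojection $P$. As $s\to\infty$, the maps $\Xi_s(x)=\Phi_s(e^{-\mu s}x)$ converge uniformly on bounded sets to a map $\Xi$. Moreover, $\Xi(x)=\Xi(Px)$ and $\Phi_t(\Xi(x))=\Xi(e^{\mu t}x)$.*

*(c) In the setting of (b), let $F_j\to F$ uniformly, where the $F_j$ satisfy the opening hypotheses with the same $C_0$ and $L_j\to L$. Let $L_jx_j=\mu_jx_j$, with $x_j\to x$ and $\mu_j\to\mu$. If the limits $z_j=\lim_{s\to\infty}\Phi^j_s(e^{-\mu_js}x_j)$ exist, then $z_j\to\Xi(x)$.*

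*Proof.* (a) As long as $\|\Phi_s(x)\|\le2e^{\mu s}\|x\|$, variation of constants bounds the error by
$$\int_0^te^{3\mu(t-s)/2}\,2C_0e^{2\mu s}\|x\|^2\,ds\le C_1e^{2\mu t}\|x\|^2.$$
In the stated range, this improves the factor 2 to $\frac32$. By continuity, the bound holds throughout that range.

(b) For small $x$, part (a) and Gronwall's inequality give
$$\|D\Xi_s(x)\|\le\exp\Big(C_0\int_0^s2e^{\mu(t-s)}\|x\|\,dt\Big)=O(1).$$
The identity $\Xi_{s+t}(x)=\Phi_t(\Xi_s(e^{-\mu t}x))$ extends this uniform Lipschitz bound to every bounded set. For large $s$, part (a) also gives
$$\Xi_{s+t}(x)=\Xi_s\big(e^{t(L-\mu I)}x+O(e^{-\mu s})\big).$$
Hence $\limsup_{t\to\infty}\|\Xi_{s+t}(x)-\Xi_s(Px)\|=O(e^{-\mu s})$, uniformly on bounded sets. This proves convergence and $\Xi(x)=\Xi(Px)$. The last identity follows by passing to the limit.

(c) For large $j$ we have $\|L_j\|\le\frac32\mu_j$, so (a) applies to multiples of $x_j$. For each fixed large $s$, it gives
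$$z_j=\Phi_s^j\big(e^{-\mu_js}(x_j+O(e^{-\mu_js}))\big).$$
Continuous dependence of flows and the Lipschitz bound in (b) give $\limsup_j\|z_j-\Xi_s(x)\|=O(e^{-\mu s})$. Let $s\to\infty$. ∎

### C.4 Proof of Theorem 4

**Step 1: a reduced system.** Consider matrices whose rows lie in a fixed four-dimensional subspace, and whose rows agree across the copies of each anchor. This set is invariant under gradient flow, because $\nabla_aK(a,a')\in\operatorname{span}\{a,a'\}$. Its points are described by $125\times4$ matrices, with rows $w_1,\dots,w_5$ and $(a_\pi)_{\pi\in S_5}$.

On this set,
$$g=N^2\mathcal A(w)+2N\sum_\pi\ell_\pi(a_\pi,w)+\mathcal C(a),$$
where $\mathcal C$ collects the probe–probe terms and
$$\mathcal A(w)=\frac12\sum_{l,l'}\big(K(w_l,w_{l'})-K(u_l,u_{l'})\big)^2,\qquad \ell_\pi(a,w)=\frac12\sum_l\big(K(a,w_l)-K(b_\pi,u_l)\big)^2.$$
After rescaling time by $N$, the flow is
$$\dot w=-\nabla\mathcal A-\frac2N\sum_\pi\nabla_w\ell_\pi,\qquad \dot a_\pi=-2\nabla_a\ell_\pi-\frac1N\nabla_{a_\pi}\mathcal C.\tag{9}$$
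The functions $\mathcal A$, $\ell_\pi$, $\mathcal C$ and their derivatives are bounded uniformly in $N$ and $\bar a$. We regard $1/N$ and $\bar a$ as small parameters. Setting both to zero, so that $K(b_\pi,u_l)=0$, defines the *limit system*.

**Step 2: an invariant neighborhood.** By identifiability, the zero set of $\mathcal A$ is the orbit $\mathcal O=\{(Qu_l)_l:Q\in O(4)\}$. As in Lemma 2, small sublevel sets of $\mathcal A$ are compact and shrink to $\mathcal O$.

At $(u_l)$, the map from Gram matrices to moment matrices has an invertible triangular differential, since $v'>0$ and $\partial_t\kappa>0$. Since the $u_l$ span $\mathbb R^4$, the differential of the Gram map has kernel exactly the tangent space of $\mathcal O$. So $\nabla^2\mathcal A$ is positive definite normal to $\mathcal O$. Near $\mathcal O$, it follows that
$$\mathcal A\le C\operatorname{dist}(w,\mathcal O)^2,\qquad\|\nabla\mathcal A\|\ge c\operatorname{dist}(w,\mathcal O).\tag{10}$$

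For $\bar a=0$ and $w\in\mathcal O$, the Hessian of $\ell_\pi(\cdot,w)$ at zero is $m_1(0)^2m_1(q)^2\sum_lw_lw_l^\top\succ0$. Fix $\delta>0$ so small that on
$$\mathcal U=\{\mathcal A(w)\le\delta^2,\ \ \|a_\pi\|\le\delta\text{ for all }\pi\},$$
the bounds (10) hold and each $\ell_\pi(\cdot,w)$ is uniformly strongly convex for all small $\bar a$.

We have $\nabla_a\ell_\pi(0,w)=O(\|\bar a\|)$. Therefore, when $1/N$ and $\bar a$ are small, the field (9) points strictly inward along the boundary of $\mathcal U$.

**Step 3: the limit system reaches $\mathcal U$.** Let $U$ be the reduced state with $w_l=u_l$ and $a_\pi=0$. In the limit system, $a_\pi=0$ is preserved. By $S_5$-symmetry, so is the line $\{sU\}$.

For $s>0$, the derivative of $K(su_l,su_{l'})$ in $s$ is
$$2\,\mathbb E\big[(u_l^\top z)\,\phi'(su_l^\top z)\,\phi(su_{l'}^\top z)\big].$$
Conditioning on $u_l^\top z$ shows that it has the sign of $u_l^\top u_{l'}$. Hence $\frac{d}{ds}\mathcal A(su)<0$ for $0<s<1$, and every such point $sU$ flows to $U$.

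The linearization at the origin is left multiplication by $2\phi'(0)^2\operatorname{diag}(G,0)$, where $G_{ll'}=K(u_l,u_{l'})$. The matrix $G$ is positive semidefinite, with constant diagonal and constant negative off-diagonal entries. Its top eigenspace is therefore $\mathbf 1^\perp$, and the columns of $U$ span the top eigenspace of $\operatorname{diag}(G,0)$.

Let $\Xi^0$ be the map of Lemma 6(b) for the limit system. For small $\rho>0$, part (a) gives $\Xi^0(\rho U)=(\rho+O(\rho^2))U$. Thus $\Xi^0(\rho U)\to U$ as $\rho\to\infty$. Fix $\rho$ such that $\Xi^0(\rho U)$ lies in the interior of $\mathcal U$.

**Step 4: the random initialization.** Let $X_{ij}=K(a_i^*,a_j^*)$. The full flow has linearization $A\mapsto2\phi'(0)^2XA$. The matrix $X$ is positive semidefinite, and its range consists of vectors that are constant across anchor copies. On such vectors, $X/N$ acts by a $125\times125$ matrix that commutes with $S_5$. This matrix tends to $\operatorname{diag}(G,0)$ as $(1/N,\bar a)\to0$.

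Apply its spectral projection for the four largest eigenvalues to $U$, and call the result $U'$. Then $U'\to U$. The columns of $U'$ span a copy of the irreducible standard representation of $S_5$, so these four eigenvalues are equal. Let $\hat U\in\mathbb R^{d\times4}$ be $U'$ with each anchor row repeated $N$ times. By equivariance, $\hat U^\top\hat U$ is a multiple of $I_4$.

Consequently, if $P$ is the top eigenprojection of $X$, then $P\Omega$ is a positive multiple of $\hat U\Omega_4$, where $\Omega_4$ is a standard Gaussian $4\times k$ matrix. Write $\Omega_4=\sqrt k\,\Sigma O$, where $\Sigma=(\Omega_4\Omega_4^\top/k)^{1/2}$ and $O$ has orthonormal rows. For a deterministic $\alpha_1>0$,
$$\alpha_1P\Omega=\rho\,\hat U\Sigma O.$$

Let $\Xi$ be the map of Lemma 6(b) for the full flow. Then $\Xi(\alpha_1\Omega)=\Xi(\rho\hat U\Sigma O)$. This is a point of the reduced system, obtained as a limit of trajectories started from small multiples of the eigenvector $\rho U'\Sigma$. By Lemma 6(c), there is $\delta_1>0$ such that this point lies in $\mathcal U$ whenever
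$$1/N,\quad\|\bar a\|,\quad\|\Sigma-I\|\quad\text{are all at most }\delta_1.$$
By Gaussian concentration, the compact event
$$\mathcal E=\{\|\Sigma-I\|\le\delta_1,\ \ \|\Omega\|_F\le2\sqrt{dk}\}$$
has probability at least $1-Ce^{-ck}$.

We now fix $\bar a$ from Lemma 5, short enough for Steps 2 and 4 and with $\|\bar a\|^2<\min(p',\delta^2)$. This fixes $c_*$. We then take $N$ large.

**Step 5: entering the trap.** A trajectory in the compact invariant set $\mathcal U$ accumulates at a critical point of $g$. At that point, (9) and (10) give $w_l=Qu_l+O(1/N)$ for some $Q\in O(4)$.

The gradient $\nabla_a\ell_\pi(\cdot,w)$ is $O(1/N)$ at $a_\pi$, by (9). It is also $O(1/N)$ at $Q\pi\bar a$, because the residuals there are $O(1/N)$. Strong convexity gives $a_\pi=Q\pi\bar a+O(1/N)$. Hence $\mathcal A$ and all $\ell_\pi$ are $O(N^{-2})$, and $g=O(1)$. For large $N$, the critical point therefore lies in $\mathcal T$, and the trajectory enters $\mathcal T$.

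The set of full matrices whose trajectories enter $\mathcal T$ is open. We have shown that it contains the compact set $\Xi(\alpha_1\mathcal E)$. By uniform convergence in Lemma 6(b), it contains $\alpha\Omega$ for all $\Omega\in\mathcal E$ and all sufficiently small $\alpha>0$. These trajectories never leave $\mathcal T$, which proves the claim for gradient flow.

For small steps, gradient descent follows the flow up to the finite entry time, so it also enters $\mathcal T$. If the step size is at most $1/\sup\|\nabla^2g\|$, the loss on each segment between iterates is at most its value at the start of that segment. The iterates therefore remain in $\mathcal T$. ∎

## D Omitted Proof for Weighting the Marginals

**Proof of Theorem 5.** Again assume that $\phi$ is odd. Constants depend only on $\phi$ and $P$.

We first bound the rows of a critical point. With $\xi_i=a_i^\top z$,
$$\tfrac12a_i^\top\nabla_{a_i}g_\lambda=\sum_jR_{ij}\,\mathbb E[\xi_i\phi'(\xi_i)\phi(\xi_j)]+\lambda R_{ii}\,\mathbb E[\xi_i\phi'(\xi_i)\phi(\xi_i)].$$
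The sum has absolute value at most $2d\|\phi\|_\infty^3\,\mathbb E[|\xi_i|\phi'(\xi_i)]$.

Suppose $p=\|a_i\|^2\ge2P$. Then $R_{ii}\ge v(2P)-v(P)>0$. The ratio
$$\frac{\mathbb E[\xi_i\phi'(\xi_i)\phi(\xi_i)]}{\mathbb E[|\xi_i|\phi'(\xi_i)]}$$
is the mean of $\phi$ under the density proportional to $x\phi'(x)e^{-x^2/(2p)}$ on $(0,\infty)$. These densities increase stochastically with $p$, so the ratio is bounded below by a positive constant. For $\lambda\ge Cd$, the radial derivative is therefore positive. Hence every critical point has $Z_{ii}\le2P$ for all $i$.

On the compact convex set $\{0\le p,q\le2P,\ t^2\le pq\}$, Gaussian interpolation shows that $\kappa$ is $C^1$ up to the boundary. For a Gaussian pair $(\xi,\xi')$ with these parameters,
$$\partial_t\kappa=\mathbb E[\phi'(\xi)\phi'(\xi')],\qquad\partial_p\kappa=\tfrac12\mathbb E[\phi''(\xi)\phi(\xi')].$$
These derivatives are bounded, and $\partial_t\kappa\ge c>0$. Also $v'(p)=\mathbb E[\xi\phi'(\xi)\phi(\xi)]/p>0$ and $v'(0)=\phi'(0)^2$, so we may assume $v'\ge c$ on $[0,2P]$.

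Let $\Delta=Z-Z^*$ and $\delta_{ij}=|\Delta_{ii}|+|\Delta_{jj}|$. For $i\ne j$, both $R_{ij}$ and its derivative in the direction $\Delta$ have the form $\theta\Delta_{ij}+O(\delta_{ij})$, each with its own $\theta\in[c,\|\phi'\|_\infty^2]$. For $R_{ij}$, this follows by integrating along the segment from $Z^*$ to $Z$. Their product is at least $\frac{c^2}2\Delta_{ij}^2-C'\delta_{ij}^2$.

Each diagonal entry contributes at least $(1+\lambda)c^2\Delta_{ii}^2$. The gradient $S$ of the loss with respect to $Z$ thus satisfies
$$\langle S,\Delta\rangle\ge\frac{c^2}2\|\Delta\|_F^2+(\lambda c^2-4C'd)\sum_i\Delta_{ii}^2.$$
For $\lambda\ge Cd$ with $C$ large, the last term is nonnegative. At an SOSP, Lemma 1 gives $\langle S,\Delta\rangle\le0$, so $\Delta=0$. ∎
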